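# The Interaction Order of Complete Rule Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete rule set is an unordered collection of if-then rules that covers every input and never contradicts itself. Over Boolean features these are the functions with both a small DNF and a small CNF. We ask how many features must interact in a linear classifier that represents $N$ such rules. For Boolean features the answer has been known since the work of Ehrenfeucht and Haussler (1989) to lie between $\Omega(\log N)$ and $O(\log^2 N)$. For features with $q$ values their argument gives $O(q\log^2 N)$. We show that over general finite features the answer is $\Theta(\log^2 N)$. The upper bound comes from greedily reducing an impurity function defined on the rules themselves. It yields a distribution-free learning algorithm with running time $(nq)^{O(\log^2 N)}$ on $n$ features. The matching lower bound uses features with $O(\log^3N)$ values. For Boolean features we prove a lower bound of $\Omega(\log^2N/\log\log N)$. Hence no permutation-invariant linear representation improves the exponent of Ehrenfeucht and Haussler by more than a factor $O(\log\log N)$.

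## 1 Introduction

Credit scoring, triage and fraud screening often rely on lists of if-then rules that may be read in any order. Such a classifier is usable when some rule applies to every case and all applicable rules agree. The leaves of a decision tree have this property, but general rule sets need not have a tree's hierarchy. We study how much this costs a learner who sees only random labeled examples.

An instance consists of a feature space $X=X_1\times\dots\times X_n$, where each $X_i$ has at most $q$ elements, and $N\ge2$ rules. A *box* is a product $R=R_1\times\dots\times R_n$ of arbitrary subsets $R_i\subseteq X_i$, called its *sides*. A *rule* is a box with a label. The rule set is *complete* if the boxes cover $X$ and intersecting boxes have equal labels. It then defines a function $f$ on $X$.

A real function on $X$ has *order* at most $\delta$ if it is a sum of functions that each depend on at most $\delta$ features. For labels in $\{-1,+1\}$ we define the *interaction order*

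$$\operatorname{ord}(f)=\min\{\delta:\ \text{some } H \text{ of order at most }\delta\text{ has } f(x)H(x)>0\text{ for all }x\in X\}.$$

For Boolean features this is the threshold degree. Functions of interaction order $\delta$ are learnable in time $(nq)^{O(\delta)}$ by linear programming. Our problem is to find the largest interaction order of a complete set of $N$ rules.

The two neighboring Boolean classes are understood. For decision trees with $N$ leaves the answer is $\Theta(\log N)$ [Ehrenfeucht and Haussler, 1989; Blum, 1992]. For polynomial-size DNF it is $\tilde\Theta(n^{1/3})$ [Minsky and Papert, 1969; Klivans and Servedio, 2004]. Complete Boolean rule sets form the class $\mathrm{DNF}\cap\mathrm{CNF}$, which lies between them. Ehrenfeucht and Haussler showed that its members have decision trees of rank $O(\log^2N)$. This gives order $O(\log^2 N)$ and learning time $n^{O(\log^2N)}$. Parity gives the lower bound $\lfloor\log_2N\rfloor$. We know of no later improvement to either bound. In particular, it has been open whether polynomial threshold functions learn this class as fast as they learn decision trees.

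The gap is wider for categorical features. The argument of Ehrenfeucht and Haussler finds a rule with few conditions by comparing volumes. With $q$ values per feature that rule may have $q\ln N$ conditions, and the bound becomes $O(q\log^2N)$.

In this paper we close the gap for general features and reduce it to a factor $O(\log\log N)$ for Boolean ones.

* Every complete rule set has order at most $\lceil28\ln^2N\rceil$, whatever $n$ and $q$ are (Theorem 2.2).
* Some complete rule sets with $q=O(\log^3N)$ have order $\Omega(\log^2N)$ (Theorem 4.4).
* Some complete Boolean rule sets with pairwise disjoint rules have order $\Omega(\log^2N/\log\log N)$ (Theorem 4.4).

Our upper bound draws on the analysis of max-cost decision trees by Nan, Wang and Saligrama [2015]. They observe that, for a monotone supermodular impurity function, the impurity removed along a path of an optimal tree is at most the sum of the amounts its tests would remove at the root. One test therefore removes a large fraction, and a greedy procedure finishes after logarithmically many halvings.

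We apply this idea with the rules as the objects to be separated, and with a single rule in the role of the optimal path. A rule may have very many conditions, so we cannot divide by its length. We instead construct a product distribution under which each condition fails with probability proportional to the impurity it removes.

Apart from the work above, we use the Pairs impurity of Moshkov [2010], Golovin et al. [2010] and Cicalese et al. [2014], and the decision lists of Rivest [1987]. Our lower bounds use Beigel's [1994] argument for ODD-MAX-BIT. Their Boolean building block is the sink function of Chattopadhyay et al. [2020].

Jukna et al. [1999] showed that $N$ rules can require a decision tree of size $2^{\Omega(\log^2N)}$, and Dahiya and Mahajan [2022] give the corresponding bounds on rank. Those examples have rules with $O(\log N)$ conditions, so their order is only $O(\log N)$. Hierarchical and arbitrary box partitions have also been compared in regression [Chatterjee and Goswami, 2021] and in learning with label queries [Black et al., 2026]. With membership queries, $\mathrm{DNF}\cap\mathrm{CNF}$ is learnable in polynomial time [Bshouty, 1995].

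**Organization:** Section 2 gives the greedy procedure and the upper bound. Section 3 defines *leagues*, the building blocks of our hard instances, and constructs two families of them. Section 4 turns leagues into lower bounds. Section 5 draws the consequences for learning. Two routine proofs are in the Appendix.

## 2 Greedy Algorithm and Analysis

In this section we show that every nonempty set of inputs has a nonempty single-label part that is cut out by $O(\log^2N)$ tests. The number of labels is arbitrary until the last step.

We first fix some terms. A *test* is a condition $x_i=v$. For a box $B$ and $v\in B_i$, let $B^{i,v}=\{x\in B:x_i=v\}$. The *Pairs* impurity $P(B)$ is the number of unordered pairs of differently labeled rules that both meet $B$. It is monotone in $B$ and at most $N^2/2$. If $P(B)=0$, then $f$ is constant on $B$. For $S\subseteq X$, let $\operatorname{box}(S)$ be the product of the projections of $S$ on the $n$ features.

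> **Algorithm 1: GreedyPath($S$)**
>
> 1. $B\leftarrow\operatorname{box}(S)$
> 2. **if** $P(B)=0$ **then return** the empty conjunction
> 3. **for** each feature $i$ and each $v\in B_i$, compute $P(B^{i,v})$
> 4. $(i,v)\leftarrow$ a minimizer of $P(B^{i,v})$
> 5. **return** $[x_i=v]\ \wedge$ GreedyPath($\{x\in S:x_i=v\}$)

The procedure serves only the analysis, and the learner of Section 5 does not need to know the rules. We begin with a lemma that bounds the progress of one step.

**Lemma 2.1.** *If $B$ is a box with $P(B)>0$, then there are $i$ and $v\in B_i$ with*

$$P(B^{i,v})\le\Big(1-\frac1{14\ln N}\Big)P(B).$$

*Proof.* Discard the rules that miss $B$ and intersect the others with $B$. The remaining rules cover $B$ and have nonempty sides. A rule $R$ meets $B^{i,v}$ exactly when $v\in R_i$.

Let $m=\lfloor2e\ln N\rfloor+1$, so that $2m\le14\ln N$. Suppose, for a contradiction, that every test removes less than a $1/(2m)$ fraction of the pairs. Let $\mu$ be the distribution of a uniformly random member of a uniformly random pair. A pair is removed whenever one of its members is, so

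$$\mu\{R:v\notin R_i\}<\frac1{2m}\qquad\text{for all } i \text{ and all } v\in B_i.\tag{1}$$

For a rule $T$ put $\kappa_i(T)=\mu\{R:R_i\cap T_i=\emptyset\}$. Every pair has a member whose label differs from that of $T$. That member is disjoint from $T$, and two boxes are disjoint only if they have disjoint sides in some feature. Hence

$$\sum_{i=1}^n\kappa_i(T)\ge\frac12.\tag{2}$$

We now define a random point $x\in B$ with independent coordinates. To generate $x_i$, draw fresh independent rules $R^1,\dots,R^m$ from $\mu$. If $R^1_i\cap\dots\cap R^m_i$ is nonempty, let $x_i$ be an element of it. Otherwise let $x_i$ be any element of $B_i$.

Fix a rule $T$ and a feature $i$. Fix also an element $v(A)$ of every nonempty $A\subseteq B_i$. Let $E_j$ be the event that

* $R^j_i\cap T_i=\emptyset$, and
* for every $j'\ne j$, the side $R^{j'}_i$ contains both $v(R^j_i)$ and $v(T_i)$.

On $E_j$, the $j$th side is the only one disjoint from $T_i$. So the events $E_1,\dots,E_m$ are disjoint. Conditioning on $R^j$ and applying (1) to both values gives

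$$\Pr[E_j]\ge\kappa_i(T)\,(1-1/m)^{m-1}\ge\kappa_i(T)/e.$$

On $E_j$ the $m$ sides share the element $v(R^j_i)$. Thus $x_i\in R^j_i$, and so $x_i\notin T_i$. It follows that $\Pr[x_i\notin T_i]\ge m\kappa_i(T)/e$. By independence and (2),

$$\Pr[x\in T]\le\exp\Big(-\frac me\sum_i\kappa_i(T)\Big)\le e^{-m/(2e)}<\frac1N .$$

This holds for each of the at most $N$ rules, so they do not cover $B$. This is a contradiction. ∎

With Lemma 2.1 we can prove the main theorem of this section.

**Theorem 2.2.** *Let $f$ be defined by a complete set of $N$ rules, and let $W=\lceil28\ln^2N\rceil$. For every nonempty $S\subseteq X$, GreedyPath returns a conjunction $c$ of at most $W$ tests such that $\{x\in S:c(x)=1\}$ is nonempty and $f$ is constant on it. If the labels are $\pm1$, then $\operatorname{ord}(f)\le W$.*

*Proof.* The chosen value $v$ lies in the $i$th projection of $S$, so the set stays nonempty. Its new bounding box is contained in $B^{i,v}$. By monotonicity and Lemma 2.1, the impurity after $W$ steps would be at most $\frac12N^2e^{-W/(14\ln N)}<1$. So the procedure stops within $W$ steps, at a box on which $f$ is constant.

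For the last claim, start with $S=X$. Repeatedly apply the procedure and delete the points of $S$ that satisfy the returned conjunction. This gives conjunctions $c_1,c_2,\dots$ and labels $b_1,b_2,\dots$ such that $f(x)=b_j$ for the first $j$ with $c_j(x)=1$. The function $\sum_j2^{-j}b_jc_j$ has order at most $W$ and has the sign of $f$ everywhere. ∎

## 3 Leagues

Theorem 2.2 multiplies two factors of $\log N$: the number of times the impurity must be halved, and the number of tests per halving. To make both necessary we need pairwise disjoint rules, few of which are excluded by any one test. The inputs outside these rules must also be cheap to cover. In this section we define such structures and give two examples.

**Definition.** A *league* has players $1,\dots,K$ and a list of nonempty sets of players, called *matches*, such that any two players share a match. An *outcome* selects one winner in each match. The outcomes form a product space $Y$ with one feature per match. A *champion* is a player who wins every match in which they take part. The league is a *$(K,w,C)$-league* if it has two properties:

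1. *Elusiveness:* for any $w$ or fewer matches, at least two players take part in none of them.
2. *Small cover:* the set of outcomes with no champion is a union of at most $C$ boxes.

An outcome has at most one champion, and the outcomes with a given champion form a box. The simplest league is the round robin, whose matches are all pairs of players. Its features are Boolean.

**Lemma 3.1.** *The round robin on $r\ge4$ players is an $(r,\lfloor r/2\rfloor-1,r2^r)$-league, and the boxes of its cover can be taken disjoint.*

*Proof.* Any $\lfloor r/2\rfloor-1$ matches involve at most $r-2$ players.

For the cover, let player 1 be the first holder of a title. For $u=2,\dots,r$, inspect the match between $u$ and the holder, and give the title to its winner. The $2^{r-1}$ transcripts partition $Y$ into boxes. In each of them, every player except the final holder has lost a match. So there is no champion exactly when the final holder loses an uninspected match. Splitting according to the first such match gives at most $r$ disjoint boxes per transcript. ∎

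In the round robin, $w$ is of the same order as $\log C$. With larger matches we can gain a factor $\log K$. We use the following schedule, whose existence is proved in the Appendix.

**Lemma 3.2.** *For all sufficiently large $r$ there are $r^3$ nonempty matches on $r^3$ players such that:*

*(a) every player takes part in at least $r^2/2$ and at most $2r^2$ matches;*

*(b) for every set of $j$ players with $2\le j\le r$, at least $rj(j-1)/12$ matches contain two or more of them;*

*(c) for any $\lfloor(r\ln r)/2\rfloor$ matches, at least two players take part in none of them.*

**Lemma 3.3.** *For all sufficiently large $r$, this schedule is an $(r^3,\lfloor(r\ln r)/2\rfloor,e^{14r})$-league.*

*Proof.* Any two players meet by (b), and elusiveness is (c). It remains to construct the cover.

Independently for each player $u$, choose a uniformly random match $\pi(u)$ containing $u$. Put

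$$B_\pi=\{y\in Y:\ y_{\pi(u)}\ne u\text{ for all }u\}.$$

This is a box, and none of its outcomes has a champion.

Fix an outcome $y$ with no champion. For each player, consider the fraction of that player's matches that they lose. List these fractions as $\lambda_1\le\lambda_2\le\cdots$. Then $\Pr[y\in B_\pi]=\prod_j\lambda_j$. We bound this product in three parts.

First, $\lambda_1\ge1/(2r^2)$ by (a), since everyone loses at least once.

Next let $2\le j\le r$. The first $j$ players have at most $2r^2j\lambda_j$ losses in total. Each match containing two of them contributes a loss, so (b) gives $\lambda_j\ge(j-1)/(24r)$. Since $(r-1)!/r^{r-1}=r!/r^r\ge e^{-r}$, we obtain

$$\prod_{j=2}^r\lambda_j\ge(24e)^{-r}.$$

Finally let $j>r$. Then $\lambda_j\ge\lambda_r\ge1/48$. On $[1/48,1]$ we have $\ln\lambda\ge-4(1-\lambda)$, by concavity and a check at the endpoints. There are $r^3$ wins in total, so (a) gives $\sum_j(1-\lambda_j)\le2r$. Hence $\prod_{j>r}\lambda_j\ge e^{-8r}$.

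Together, $\Pr[y\in B_\pi]\ge(2r^2)^{-1}(24e)^{-r}e^{-8r}\ge e^{-13r}$ for large $r$. Draw $\lfloor e^{14r}\rfloor$ independent boxes $B_\pi$. The probability that some outcome with no champion remains uncovered is at most

$$(r^3)^{r^3}\exp\big(-\lfloor e^{14r}\rfloor e^{-13r}\big)<1.\qquad∎$$

## 4 Lower Bounds

A function of low order cannot vanish on all but one champion's outcomes without vanishing on those too. However, a linear classifier only has to produce the correct sign, so it need not vanish anywhere. In this section we let the champions of several leagues select one of many decision lists. These lists force any low-order classifier to take values of very different magnitudes, which will have the same effect as vanishing.

**Forcing large values:** Divide $\ell=tb$ bits into $t$ consecutive groups of size $b$. Let $g_{t,b}(z)=(-1)^j$, where $j$ is the index of the last group containing a 1, and $j=0$ if $z=0$. The position of the last 1 determines the value, so $g_{t,b}$ has a complete set of $\ell+1$ disjoint rules. The next lemma is essentially due to Beigel [1994]. We include its proof in the Appendix.

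**Lemma 4.1.** *Let $b=4\delta^2+1$. If a polynomial $p$ of degree at most $\delta$ satisfies $g_{t,b}(z)p(z)>0$ on $\{0,1\}^{\ell}$, then $\max_z|p(z)|\ge2^t|p(0)|$.*

**Addresses:** Fix a $(K,w,C)$-league and an integer $d$ with

$$2\le dw\le2^{d/2},\qquad\text{and set }\ \delta=\lfloor dw/2\rfloor.\tag{3}$$

Take $d$ copies of the league. Let $V\subseteq Y^d$ be the set of outcomes in which every copy has a champion. The *address* $a(y)\in[K]^d$ of $y\in V$ is its list of champions. We show that a function of low order cannot be concentrated on few addresses.

**Lemma 4.2.** *Let $Q:Y^d\to\mathbb R$ have order at most $\delta$, and let $M=\max_{y\in V}|Q(y)|$. The points $y\in V$ with $|Q(y)|\ge2^{-\delta Kd}M$ have at least $\delta+1$ distinct addresses.*

*Proof.* We first prove the following claim. For every $y\in V$ and every $J\subseteq[d]$ with $|J|\ge d/2$, there is $y'\in V$ such that

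$$a(y')\ne a(y),\qquad a(y')\text{ agrees with }a(y)\text{ outside }J,\qquad|Q(y')|\ge2^{-Kd}|Q(y)|.\tag{4}$$

Let $U=(U_j)_{j\in J}$, where $U_j$ is any set of players that does not contain the champion of copy $j$. Define $y^U$ by changing $y$ as follows. In each copy $j\in J$, every match that contains a member of $U_j$ is awarded to the smallest member of $U_j$ in it. If $U_j\neq\emptyset$, then $\min U_j$ becomes the champion of copy $j$. So $y^U\in V$ for all $U$, and its address differs from $a(y)$ unless every $U_j$ is empty. We show that

$$\sum_U(-1)^{\sum_j|U_j|}\,Q(y^U)=0.\tag{5}$$

By linearity we may assume that $Q$ depends on at most $\delta$ matches. Since $|J|(w+1)>\delta$, some copy $j\in J$ contains at most $w$ of them. By elusiveness, some player $u$ other than the champion of copy $j$ takes part in none of these. Adding $u$ to $U_j$, or removing it, changes only matches that contain $u$. So it preserves $Q(y^U)$ and reverses the sign, which proves (5).

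The sum in (5) has at most $2^{Kd}$ terms. One of them is $Q(y)$, so another has absolute value at least $2^{-Kd}|Q(y)|$. This proves the claim.

Now let

$$D_k=\{a(y):\ y\in V,\ |Q(y)|\ge2^{-kKd}M\}.$$

These sets increase with $k$, and $D_0$ is nonempty. It suffices to show that $D_{k+1}\ne D_k$ whenever $|D_k|\le\delta$.

Starting from $D_k$, repeatedly choose a coordinate on which the remaining addresses differ, and keep those with a least frequent value among the values present. Each step at least halves their number. We end with an address $a\in D_k$ and a set $I$ of at most $\log_2\delta\le d/2$ coordinates, such that no other member of $D_k$ agrees with $a$ on $I$. Apply (4) to a point witnessing $a\in D_k$, with $J=[d]\setminus I$. The resulting address lies in $D_{k+1}\setminus D_k$. ∎

**The hard function:** Let $g=g_{t,b}$ with $b=4\delta^2+1$ and $t=\delta Kd+\delta+2$. For each address $a\in[K]^d$, introduce a separate block $z^a$ of $\ell=tb$ Boolean features. Define

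$$f(y,z)=\begin{cases}g(z^{a(y)})&\text{if }y\in V,\\ +1&\text{otherwise.}\end{cases}$$

**Lemma 4.3.** *The function $f$ has a complete set of at most $K^d(\ell+1+dC)$ rules. They are disjoint if the boxes in the league's cover are disjoint. Moreover, $\operatorname{ord}(f)>\delta$.*

*Proof.* For $y\in V$, a rule specifies the address $a$ and one of the $\ell+1$ rules of $g$ on $z^a$. For $y\notin V$, a rule specifies the first copy with no champion, the champions of the earlier copies, and a box of the cover for that copy. This proves the first two claims.

Suppose that $H$ has order at most $\delta$ and $fH>0$ everywhere. For a set $A$ of addresses, let

$$M(A)=\max\{|H(y,z)|:\ y\in V,\ z^a=0\text{ for all }a\notin A\}.$$

Choose $A$ to maximize $M(A)$ subject to $|A|\le\delta$. Let $M=M(A)>0$, attained at $(y^*,z^*)$.

We first show that

$$M(A')\le2^{\delta+1}M\qquad\text{whenever }|A'|\le\delta+1.\tag{6}$$

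Only the case $|A'|=\delta+1$ needs proof. Let $y\in V$, and let $z$ be zero outside the blocks of $A'$. For $E\subseteq A'$, obtain $z_{-E}$ from $z$ by setting the blocks of $E$ to zero. Each summand of $H$ ignores at least one block of $A'$, so

$$\sum_{E\subseteq A'}(-1)^{|E|}H(y,z_{-E})=0.$$

Every term with $E\ne\emptyset$ has absolute value at most $M$. This gives (6).

Now put $Q(y)=H(y,z^*)$. It has order at most $\delta$, and $\max_V|Q|=M$. By Lemma 4.2 there is $y\in V$ with address $a\notin A$ and $|Q(y)|\ge2^{-\delta Kd}M$.

Fix this $y$, and fix every block other than $z^a$ as in $z^*$. Then $H$ becomes a polynomial in $z^a$ of degree at most $\delta$ with the sign of $g$. Its value at $0$ is $Q(y)$, because $a\notin A$. By Lemma 4.1,

$$M(A\cup\{a\})\ge2^t|Q(y)|\ge2^{t-\delta Kd}M=2^{\delta+2}M.$$

This contradicts (6). ∎

We now substitute the two leagues of Section 3.

**Theorem 4.4.** *For all sufficiently large $N$ the following hold.*

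*(i) There is a complete set of at most $N$ rules, over features with $O(\log^3N)$ values, whose function has interaction order $\Omega(\log^2N)$. Hence the largest interaction order of a complete set of $N$ rules is $\Theta(\log^2N)$.*

*(ii) There is a complete set of at most $N$ pairwise disjoint rules, over at most $N$ Boolean features, whose function has threshold degree $\Omega(\log^2N/\log\log N)$.*

*Proof.* In both cases we take $d=\lceil r/\ln r\rceil$. Then $K$, $w$ and $\ell$ are polynomially bounded in $r$, and (3) holds for large $r$.

For (i), use Lemma 3.3 with $r=\lfloor(\ln N)/18\rfloor$. We have $K^d\le r^3e^{3r}$ and $C\le e^{14r}$. So Lemma 4.3 gives at most $e^{18r}\le N$ rules. Each feature has at most $r^3$ values, and $\delta=(1/4-o(1))r^2$. The matching upper bound is Theorem 2.2.

For (ii), use Lemma 3.1 with $r=\lfloor(\ln N)/2\rfloor$. We have $K^d\le re^r$ and $C\le r2^r$. So there are at most $e^{2r}\le N$ disjoint rules. The number of features is $d\binom r2+K^d\ell\le N$, and $\delta=(1/4-o(1))r^2/\ln r$. ∎

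## 5 Consequences for Learning

We first turn Theorem 2.2 into an algorithm. We then extend the Boolean lower bound from polynomials to all linear representations that treat the features symmetrically.

**Corollary 5.1.** *Functions defined by complete sets of $N$ rules, on $n$ features with at most $q\ge 2$ values each, are PAC learnable from random examples under every distribution. The running time for error $\epsilon$ and failure probability $\eta$ is $(nq)^{O(\log^2N)}\operatorname{poly}(1/\epsilon,\log(1/\eta))$.*

*Proof.* We run Rivest's [1987] algorithm. There are at most $L=(nq+1)^W$ conjunctions of at most $W$ tests. Search for one that is satisfied by a nonempty subset of the remaining examples, all with the same label. Append it to a decision list with that label, delete those examples, and repeat. By Theorem 2.2 the search always succeeds, so the final list is consistent with the sample. Inputs that satisfy no conjunction receive a fixed default label.

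No conjunction is used twice, and the target has at most $N$ labels. So there are at most $(LN+1)^L$ possible outputs. A list with error above $\epsilon$ is consistent with $s$ examples with probability at most $e^{-\epsilon s}$. By the union bound, $s=\lceil\epsilon^{-1}(L\ln(LN+1)+\ln(1/\eta))\rceil$ examples suffice. ∎

**Corollary 5.2.** *Let $N$ be sufficiently large and let $n\ge2N$ be even. Let $\mathcal H$ be a linear space of real functions on $\{0,1\}^n$ that is closed under permutations of the coordinates. Suppose that for every $\pm1$-valued $f$ with a complete set of at most $N$ rules, some $H\in\mathcal H$ has $fH>0$ everywhere. Then*

$$\dim\mathcal H\ge n^{\Omega(\log^2N/\log\log N)}.$$

*Proof.* We use the standard decomposition of the real functions on the slice $\{x:\sum_ix_i=n/2\}$ [James, 1978; Filmus, 2016]. This space is a direct sum $\mathcal U_0\oplus\dots\oplus\mathcal U_{n/2}$ of pairwise non-isomorphic irreducible representations of the symmetric group. Here $\dim\mathcal U_k=\binom nk-\binom n{k-1}$, and the members of $\mathcal U_k$ are restrictions of polynomials of degree at most $k$. The restriction of $\mathcal H$ to the slice is invariant, so it is the sum of some of the $\mathcal U_k$.

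Take $f$ and $\delta$ from Theorem 4.4(ii). Adding unused features, regard $f$ as a function of the first $n/2$ coordinates. Suppose that only indices $k\le\delta$ occur. Then some polynomial $p$ of degree at most $\delta$ has the sign of $f$ on the slice. So $u\mapsto p(u,\mathbf 1-u)$ has the sign of $f$ on $\{0,1\}^{n/2}$, which is impossible.

Hence some $k$ with $\delta<k\le n/2$ occurs, and

$$\dim\mathcal H\ge\binom nk\frac{n-2k+1}{n-k+1}\ge\frac1n\binom n\delta\ge\frac1n\Big(\frac n\delta\Big)^\delta.$$

This is $n^{\Omega(\delta)}$, because $\delta=O(\log^2n)$. ∎

For comparison, decision trees with $N$ leaves have such a representation of dimension $n^{O(\log N)}$.

## 6 Conclusion

Greedy impurity reduction, applied to the rules of a classifier, shows that $N$ complete rules have interaction order $O(\log^2N)$ over any finite features. Leagues show that this is tight. Giving up the hierarchy of a decision tree therefore squares the worst-case order.

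Two questions remain. For Boolean features our bounds differ by a factor $O(\log\log N)$. Also, our lower bounds concern representations by low-order or permutation-invariant spaces of functions. They do not rule out other learning algorithms. Nor do they bound the dimension of arbitrary feature maps, as Razborov and Sherstov [2010] do for DNF.

## Appendix

**Proof of Lemma 3.2.** Put each player into each match independently with probability $1/r$. We show that each requirement fails with probability $o(1)$. We use the Chernoff bounds for a binomial variable with mean $\nu$: it is below $\nu/2$ with probability at most $e^{-\nu/8}$, and above $2\nu$ with probability at most $e^{-\nu/3}$.

Some match is empty with probability at most $r^3e^{-r^2}$. Each player has $r^2$ matches in expectation, so (a) fails with probability at most $2r^3e^{-r^2/8}$.

For (b), fix $j$ players with $2\le j\le r$. A given match contains at least two of them with probability at least

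$$\binom j2r^{-2}(1-1/r)^{j-2}\ge\frac{j(j-1)}{6r^2}.$$

The number of such matches is therefore binomial with mean at least $rj(j-1)/6$. It is below $rj(j-1)/12$ with probability at most $e^{-rj/48}$. So (b) fails with probability at most $\sum_{j\ge2}(r^3e^{-r/48})^j=o(1)$.

For (c), fix $w=\lfloor(r\ln r)/2\rfloor$ matches. A player avoids all of them with probability $(1-1/r)^w\ge e^{-2w/r}\ge1/r$. The number of such players is binomial with mean at least $r^2$. It is below 2 with probability at most $e^{-r^2/8}$. There are at most $r^{3w}\le\exp(\frac32r\ln^2r)$ choices of the matches, so (c) fails with probability $o(1)$. ∎

**Proof of Lemma 4.1.** We use the following theorem of Ehlich–Zeller and Rivlin–Cheney, as stated by Nisan and Szegedy [1994]. Suppose a univariate polynomial $h$ satisfies $\beta_1\le h(k)\le\beta_2$ for all integers $0\le k\le b$, and $|h'(\xi)|\ge c>0$ for some $\xi\in[0,b]$. Then

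$$\deg h\ge\sqrt{\frac{cb}{c+\beta_2-\beta_1}}.$$

We construct points $z_0=0,z_1,\dots,z_t$ such that $z_j$ is zero after group $j$, $g_{t,b}(z_j)=(-1)^j$, and $|p(z_j)|\ge2^j|p(0)|$.

Given $z_{j-1}$ and $u\in\{0,1\}^b$, let $z_{j-1}[u]$ be the point obtained by writing $u$ into group $j$. Put

$$\phi(u)=\frac{p(z_{j-1}[u])}{p(z_{j-1})}.$$

Then $\phi(0)=1$, and $\phi(u)<0$ for $u\ne0$.

Suppose that $\phi(u)>-2$ for all $u$. By symmetrization [Minsky and Papert, 1969], the average of $\phi$ over points of Hamming weight $k$ equals $h(k)$ for a polynomial $h$ of degree at most $\delta$. Its values at $0,\dots,b$ lie in $[-2,1]$. Also $h(0)-h(1)>1$, so $|h'|\ge1$ somewhere in $[0,1]$. The theorem gives $\delta\ge\sqrt{b/4}>\delta$, a contradiction.

Hence some $u\neq0$ has $\phi(u)\le-2$, and we take $z_j=z_{j-1}[u]$. ∎
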